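\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\allowdisplaybreaks

\begin{document}

\title{One Equilibrium or Many? A Short Proof and a Correction for Regulated Energy Sharing on Constrained Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Mei, Wei, Low, Wierman and Liu proposed a price-regulated sharing market for prosumers with quadratic disutilities on a network with flow limits. Their main result states that the market has a unique generalized Nash equilibrium, obtained from a convex program. This paper gives a short proof that the program yields an equilibrium on every network. The proof rests on one algebraic inequality, which covers all deviations of buyers and sellers at once. Uniqueness is false as stated: the original two-bus benchmark has a continuum of equilibrium bids, and a four-bus system has two equilibria with different production schedules. The same inequality gives two valid versions. On every network, the equilibrium is unique under a tie-breaking rule that the original argument uses implicitly. Without that rule, it is unique for all demand vectors if and only if every prosumer can take part in a balanced trade that loads no limited line, as happens when no prosumer is alone at its bus.
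\end{abstract}

\section*{Nomenclature}
\subsection{Indices and Sets}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
\item[$i,j$] Prosumers, in $\mathcal I=\{1,\dots,I\}$.
\item[$k,l$] Resources and flow-limited lines, respectively.
\item[$Q$] Balanced and deliverable trade vectors.
\item[$N(q)$] Normal cone of $Q$ at $q$.
\end{IEEEdescription}

\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
\item[$a$] Slope parameter of the bid functions.
\item[$c_i^k$] Disutility coefficient of resource $k$ of prosumer $i$.
\item[$D_i$] Load reduction assigned to prosumer $i$.
\item[$\pi_{il},F_l$] Distribution factors and capacity of line $l$.
\item[$\sigma,\bar c_i,w_i$] Constants defined in \eqref{eq:const}.
\end{IEEEdescription}

\subsection{Decision Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
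\item[$p_i^k,b_i$] Output adjustments and bid of prosumer $i$.
\item[$q_i,\lambda_i$] Its net purchase and its price before regulation.
\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{P}{rosumers} can lower the cost of demand response by trading with one another, but a congested line may leave some of them with considerable market power. The mechanism of Chen \emph{et al.} \cite{source} limits this power by tying each settlement price to the prosumer's marginal disutility. Their central result \cite[Proposition~3]{source} states that the regulated game has a unique generalized Nash equilibrium (GNE), which can be computed from a convex program. Their conclusions on prices, efficiency and competition all concern this equilibrium. The related work falls into three groups.

\textbf{Supply Function Bidding.} Equilibria of markets with parameterized bids are commonly studied through convex programs with modified costs. See Johari and Tsitsiklis \cite{jt} for a single market and Xu, Li and Low \cite{xll} for capacity limits. Lin and Bitar \cite{lb} treat networks in which the operator and the producers move simultaneously. When no producer is pivotal at its bus, they obtain a unique production profile, although the equilibrium need not be unique.

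\textbf{Sharing at a Uniform Price.} In \cite{chen1}, a single bid decides whether a prosumer buys or sells, and capacity constraints are added in \cite{chen2}. In the absence of a network the price is linear in the bids. The unique equilibrium in \cite{chen1} can therefore be found from smooth convex best-response problems.

\textbf{Sharing with Flow Limits.} On a network the clearing map is only piecewise linear. The proof in \cite[Appendix~B]{source}, which is the closest earlier work, first obtains continuity of this map from the maximum theorem. It bounds the slopes by two arguments by contradiction. It then differentiates the cost on each linear piece, with cases for the sign of the trade and the branch of the regulation, and ends by comparing KKT systems. A later article \cite{chen3} also announces existence and uniqueness under price regulation. Only its abstract was available to us, so our comparisons and counterexamples refer to \cite{source}.

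This paper belongs to the third group and makes two contributions.

1) \textbf{A short proof.} For the full model of \cite{source}, we write a prosumer's cost as a concave quadratic plus a nonnegative penalty. A finite-difference inequality then shows that, starting from the bid prescribed in \cite{source}, the penalty outweighs any gain from deviating. No continuity lemma, decomposition into linear pieces, buyer--seller distinction or multiplier is needed. Two ingredients come from \cite{source} and are proved afresh: the slope bound, which appears here as \eqref{eq:slope}, and the auxiliary program in Lemma~\ref{lem:align}. Our derivation of \eqref{eq:slope} adapts the standard proof that projections are firmly nonexpansive \cite{bc}.

2) \textbf{The correct scope of uniqueness.} We do not prove unconditional uniqueness, because it is false, both for bids and for production. We prove uniqueness on every network when ties are resolved in favor of the bid that \cite{source} treats as the only best response. For the game without tie-breaking, we describe all equilibria and determine exactly which networks have a unique one for every demand vector.

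Section II recalls the game, and Section III states the main result. Section IV examines the whole equilibrium set. Section V presents the counterexamples, and Section VI concludes. The complete proof of the main result consists of Lemma~\ref{lem:cost} and Appendix~A.

\section{Game Model of Energy Sharing}
\subsection{Prosumers and Network}
The model is that of \cite{source}. There are $I\ge2$ prosumers. Prosumer $i$ meets a requirement $D_i\in\mathbb R$ by adjusting its $K$ resources by $p_i^k\in\mathbb R$ and buying a net amount $q_i$, so that
\begin{equation}\label{eq:balance}
\textstyle\sum_k p_i^k+q_i=D_i .
\end{equation}
Its disutility is $\sum_k c_i^k(p_i^k)^2$, with all $c_i^k>0$. Given finitely many lines with capacities $F_l\ge0$, trades must lie in
\[
Q=\Big\{q\in\mathbb R^I:\ \sum_i q_i=0,\ \Big|\sum_i\pi_{il}q_i\Big|\le F_l\ \ \forall l\Big\}.
\]
This is a closed convex set containing $0$. For $q\in Q$, let
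\[
N(q)=\{v\in\mathbb R^I:\ \langle v,y-q\rangle\le0\ \ \forall y\in Q\}.
\]
The main proof uses the following textbook optimality condition.

\smallskip
\noindent\textbf{(O)} \emph{A quadratic function $\Phi$ with positive definite Hessian has exactly one minimizer on $Q$. It is the only $q\in Q$ with $-\nabla\Phi(q)\in N(q)$.}
\smallskip

We write $e_i$ for the $i$th unit vector and $[x]_+=\max\{x,0\}$.

\subsection{Market Clearing}
Fix $a>0$. A bid $b_i\in\mathbb R$ commits prosumer $i$ to the relation $q_i=b_i-a\lambda_i$. The platform chooses the prices that minimize $\sum_i\lambda_i^2$ subject to $q\in Q$. Equivalently, it minimizes $\|b-q\|^2/(2a)$ over $Q$. We call the resulting pair $(q(b),\lambda(b))$ the \emph{outcome} of $b$. By (O), a pair $(q,\lambda)$ is the outcome of $b$ if and only if
\begin{equation}\label{eq:clear}
q\in Q,\qquad \lambda\in N(q),\qquad b=q+a\lambda .
\end{equation}

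\subsection{Price Regulation and the Resulting Game}
Put
\begin{equation}\label{eq:const}
\sigma=\frac1{a(I-1)},\quad \bar c_i=\Big(\sum_k\frac1{c_i^k}\Big)^{-1},\quad w_i=\bar c_i+\sigma .
\end{equation}
The regulation in \cite{source} compares $\lambda_i$ with the marginal disutility $2\bar c_i\sum_kp_i^k$ less $\sigma q_i$. By \eqref{eq:balance}, this \emph{reference price} is
\begin{equation}\label{eq:ref}
r_i(q_i)=2\bar c_i(D_i-q_i)-\sigma q_i .
\end{equation}
A buyer pays the higher of the two prices, and a seller receives the lower. Prosumer $i$ thus chooses $(p_i,b_i)$ to minimize
\begin{equation}\label{eq:obj}
\textstyle\sum_kc_i^k(p_i^k)^2+\max\{\lambda_iq_i,\ r_i(q_i)q_i\}
\end{equation}
subject to \eqref{eq:balance}, where $(q,\lambda)$ is the outcome of $b$. Let $\Gamma_i(b)$ denote the minimum of \eqref{eq:obj} over $p_i$ for given bids.

\begin{definition}
A profile $b$ is a GNE if each $b_i$ is a best response, that is, a minimizer of $\Gamma_i(\cdot,b_{-i})$ on $\mathbb R$.
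\end{definition}

\section{Equilibrium of the Regulated Sharing Game}
Define the \emph{price gap} of prosumer $i$ by
\[
g_i(b)=\lambda_i(b)-r_i(q_i(b)),
\]
and call $i$ \emph{aligned} at $b$ if $g_i(b)=0$. The cost has a simple expression in terms of this gap.

\begin{lemma}\label{lem:cost}
For any bids $b$, the unique optimal adjustment of prosumer $i$ is $p_i^k=\bar c_i(D_i-q_i)/c_i^k$, and
\begin{equation}\label{eq:cost}
\Gamma_i(b)=\bar c_iD_i^2-w_iq_i^2+[g_iq_i]_+ .
\end{equation}
\end{lemma}
\begin{proof}
If $\sum_kp_i^k=s$, expanding the squares shows that
\[
\textstyle\sum_kc_i^k(p_i^k)^2=\bar c_is^2+\sum_kc_i^k\big(p_i^k-\bar c_is/c_i^k\big)^2 .
\]
Taking $s=D_i-q_i$ gives the optimal adjustment and the disutility $\bar c_i(D_i-q_i)^2$. The payment in \eqref{eq:obj} equals $r_i(q_i)q_i+[g_iq_i]_+$. Adding the two and inserting \eqref{eq:ref} gives \eqref{eq:cost}.
\end{proof}

The candidate equilibrium of \cite{source} is built from the program
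\begin{equation}\label{eq:central}
\begin{aligned}
\min_p\quad&\sum_{i,k}c_i^k(p_i^k)^2+\sum_i\frac{(D_i-\sum_kp_i^k)^2}{2a(I-1)}\\
\text{s.t.}\quad&\textstyle\big(D_i-\sum_kp_i^k\big)_{i\in\mathcal I}\in Q .
\end{aligned}
\end{equation}
It is feasible and strongly convex, so it has a unique solution $\hat p$. Set
\begin{equation}\label{eq:bhat}
\textstyle\hat q_i=D_i-\sum_k\hat p_i^k,\qquad \hat b_i=\hat q_i+a\,r_i(\hat q_i).
\end{equation}
The bid $\hat b_i$ is denoted $\tilde b_i(\hat p_i)$ in \cite{source}. The statement of uniqueness needs the following notions.

\begin{definition}
A GNE $b$ obeys the \emph{tie-breaking rule} if each $b_i$ has the smallest $|g_i|$ among the best responses to $b_{-i}$.
\end{definition}

\begin{definition}
Prosumer $i$ is \emph{pinned} at $q\in Q$ if $z_i=0$ for every $z$ such that $q+z$ and $q-z$ both lie in $Q$.
\end{definition}

\begin{proposition}\label{prop:main}
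The following statements hold for every instance of the model in Section II.
\begin{enumerate}
\item The profile $\hat b$ is a GNE, and its optimal adjustment is $\hat p$.
\item Exactly one GNE obeys the tie-breaking rule, namely $\hat b$.
\item Without that rule, any GNE $b$ such that no prosumer is pinned at $q(b)$ equals $\hat b$.
\end{enumerate}
\end{proposition}

Appendix~A contains the proof. Nobody is pinned when every line is strictly below its limit, as a small multiple of $e_i-e_j$ shows. Hence any GNE other than $\hat b$ involves congestion.

\textbf{Discussion:} In \cite[Appendix~B]{source}, weak inequalities on the derivative of $\Gamma_i$ show that the aligned bid is \emph{a} best response. The uniqueness argument then takes it to be the \emph{only} best response. This step fails when congestion keeps $q_i$ fixed over an interval of bids, because \eqref{eq:cost} is constant on the part of that interval where $g_iq_i\le0$. The tie-breaking rule supplies the missing selection.

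A platform can enforce the rule with a fee $\varepsilon|g_i|$, for any $\varepsilon>0$. By Appendix~A, the aligned bid minimizes $\Gamma_i$ and is the only bid with zero fee, so it becomes the only best response. The amended game therefore has $\hat b$ as its only GNE on every network, and no fee is paid there.

\section{Properties of the Equilibrium Set}
This section concerns the original game, with no tie-breaking and no fee. It is not needed for Proposition~\ref{prop:main}.

\subsection{Description of All Equilibria}
\begin{proposition}\label{prop:all}
A profile $b$ with outcome $(q,\lambda)$ is a GNE if and only if
\begin{equation}\label{eq:test}
g_iq_i\le0\quad\text{and}\quad\lambda-g_ie_i\in N(q),\qquad\forall i\in\mathcal I .
\end{equation}
\end{proposition}

This is shown in Appendix~B. Together with \eqref{eq:cost}, it gives $\Gamma_i(b)=\bar c_iD_i^2-w_iq_i^2$ at every GNE. A prosumer acting alone incurs $\bar c_iD_i^2$. The individual rationality stated in \cite[Proposition~4]{source} thus holds at all equilibria, with a saving of exactly $w_iq_i^2$.

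\subsection{Networks with a Unique Equilibrium}
\begin{condition}\label{cond}
For each $i$ there is a $z\in\mathbb R^I$ with $z_i\ne0$, $\sum_jz_j=0$, and $\sum_j\pi_{jl}z_j=0$ for all $l$.
\end{condition}

\begin{proposition}\label{prop:sharp}
Fix the network, $a$ and the coefficients $c_i^k$. If Condition~\ref{cond} holds, then $\hat b$ is the only GNE for every $D\in\mathbb R^I$. If it fails, then some $D$ with positive entries admits a continuum of GNEs.
\end{proposition}

Appendix~C gives the argument. Two prosumers $i,j$ at the same bus have equal distribution factors, so $z=e_i-e_j$ serves for both. Condition~\ref{cond} therefore holds if nobody is alone at a bus. This is similar in spirit to the exclusion of pivotal suppliers in \cite{lb}. Conversely, suppose that $i$ is alone at its bus and all incident lines are limited. Its trade is then a signed sum of their flows, and the condition fails.

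\section{Illustrative Examples}
In both examples $a=1$, and each bus hosts one prosumer with one resource.

\subsection{Benchmark Case: Different Bids}
Consider the congested two-bus case of \cite[Section~VI-A]{source}, with $c=(2.5,3.5)$, $D=(3,7)$ and $F_1=2$. At $q=(-2,2)$ we have $N(q)=\{v:v_1\le v_2\}$, and the reference prices are $(27,33)$. The profile $(25,35)$ thus aligns both prosumers. It is $\hat b$ by Lemma~\ref{lem:align}, and it is reported in \cite{source} as the unique GNE. However, \eqref{eq:test} holds for all profiles
\[
b=(\lambda_1-2,\ \lambda_2+2),\qquad 27\le\lambda_1\le\lambda_2\le33,
\]
including $b=(25,34)$. This can also be read from \eqref{eq:cost}: each $|q_i|$ has its largest feasible value and each penalty vanishes, so nobody can do better.

\subsection{Four-Bus Case: Different Production}
Take the path $1$--$2$--$3$--$4$ with capacities $F=(2,1,2)$. Let $c_i=1/3$ and $D=(3,12,6,15)$. Then $\sigma=1/3$, and the vector of reference prices is
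\[
r(q)=(2,8,4,10)-q .
\]
The line constraints are $|s_l|\le F_l$, where $s_l=q_1+\dots+q_l$. On $Q$ we have $\langle v,q\rangle=\sum_{l=1}^3(v_l-v_{l+1})s_l$. Hence $v\in N(q)$ means that $v_l\le v_{l+1}$ if $s_l=-F_l$, that $v_l=v_{l+1}$ if $|s_l|<F_l$, and that $v_l\ge v_{l+1}$ if $s_l=F_l$. Both columns below therefore satisfy \eqref{eq:clear}.
\[
\begin{array}{c|c|c}
 &\text{First profile}&\text{Second profile}\\\hline
b&(2,8,4,10)&(2,5,7,10)\\
q&(-2,2,-2,2)&(-2,1,-1,2)\\
s&(-2,0,-2)&(-2,-1,-2)\\
\lambda&(4,6,6,8)&(4,4,8,8)\\
r(q)&(4,6,6,8)&(4,7,5,8)\\
p&(5,10,8,13)&(5,11,7,13)
\end{array}
\]
The first profile aligns everyone, so it is $\hat b$. In the second, $g=(0,-3,3,0)$, so $g_iq_i\le0$ for all $i$. Here $N(q)$ consists of the nondecreasing vectors. It contains $\lambda$ as well as
\[
\lambda-g_2e_2=(4,7,8,8),\qquad\lambda-g_3e_3=(4,4,5,8).
\]
By Proposition~\ref{prop:all}, the second profile is also a GNE. Its production does not solve \eqref{eq:central}, and its total disutility is $364/3$, against $358/3$ at $\hat b$. The claim in \cite{source} thus cannot be rescued by reading it as uniqueness of production.

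\section{Conclusion}
A single deviation inequality governs the regulated sharing game of \cite{source}. It leads to three findings.

1) The convex program \eqref{eq:central} yields a GNE on every network.

2) This GNE is the only one that obeys the tie-breaking rule.

3) Without the rule, uniqueness for all demand vectors is equivalent to Condition~\ref{cond}. On some networks that violate the condition, even production differs between equilibria.

\appendices

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proof of Proposition \ref{prop:main}}
We show that aligned bids exist and that they are best responses.

\begin{lemma}\label{lem:align}
Let $S\subseteq\mathcal I$, and fix the bids outside $S$. Exactly one choice of the bids in $S$ aligns every member of $S$. For $S=\mathcal I$ this choice is $\hat b$, with optimal adjustment $\hat p$.
\end{lemma}
\begin{proof}
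Consider
\[
\Phi_S(q)=\sum_{i\in S}\Big[\bar c_i(D_i-q_i)^2+\frac\sigma2q_i^2\Big]+\sum_{j\notin S}\frac{(b_j-q_j)^2}{2a}.
\]
The entries of $-\nabla\Phi_S(q)$ are $r_i(q_i)$ for $i\in S$ and $(b_j-q_j)/a$ for $j\notin S$. By \eqref{eq:clear}, the required profiles are therefore exactly the vectors $q+a\lambda$ with $q\in Q$ and $\lambda=-\nabla\Phi_S(q)\in N(q)$. By (O), there is exactly one such vector.

For $S=\mathcal I$, splitting each $D_i-q_i$ optimally among the resources, as in Lemma~\ref{lem:cost}, turns \eqref{eq:central} into $\min_Q\Phi_{\mathcal I}$. So the minimizer is $\hat q$, the adjustment is $\hat p$, and the profile is \eqref{eq:bhat}.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $i$ be aligned at $b$, and let $b'_{-i}=b_{-i}$. With primes marking quantities at $b'$,
\begin{equation}\label{eq:dev}
\Gamma_i(b')\ge\Gamma_i(b)+w_i(q_i'-q_i)^2 .
\end{equation}
Moreover, if $\Gamma_i(b')\le\Gamma_i(b)$, then $q'=q$.
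\end{lemma}
\begin{proof}
Let $\delta=q'-q$. Since $\lambda\in N(q)$ and $\lambda'\in N(q')$, we have $\langle\lambda'-\lambda,\delta\rangle\ge0$. For $j\ne i$ the bid is unchanged, so $\lambda_j'-\lambda_j=-\delta_j/a$. Hence
\begin{equation}\label{eq:slope}
(\lambda_i'-\lambda_i)\delta_i\ \ge\ \frac1a\sum_{j\ne i}\delta_j^2\ \ge\ \sigma\delta_i^2,
\end{equation}
where the last step applies Cauchy--Schwarz to $\sum_{j\ne i}\delta_j=-\delta_i$.

As $g_i=0$, formula \eqref{eq:ref} gives $g_i'=\lambda_i'-\lambda_i+(2\bar c_i+\sigma)\delta_i$. Thus \eqref{eq:slope} yields $g_i'\delta_i\ge2w_i\delta_i^2$. It follows that $2w_i\delta_i=\theta g_i'$ for some $\theta\in[0,1]$, with $\theta=0$ if $\delta_i=0$. Using \eqref{eq:cost} and $[x]_+\ge\theta x$,
\begin{align*}
\Gamma_i(b')-\Gamma_i(b)&=[g_i'q_i']_+-w_i\delta_i(q_i'+q_i)\\
&\ge2w_i\delta_iq_i'-w_i\delta_i(q_i'+q_i)=w_i\delta_i^2 .
\end{align*}
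Finally, $\Gamma_i(b')\le\Gamma_i(b)$ forces $\delta_i=0$, and the first inequality in \eqref{eq:slope} then gives $\delta=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
1) By Lemma~\ref{lem:align}, everyone is aligned at $\hat b$ and the adjustment is $\hat p$. By \eqref{eq:dev}, nobody gains from deviating.

2) Against any $b_{-i}$, prosumer $i$ has exactly one bid with $g_i=0$, by Lemma~\ref{lem:align} with $S=\{i\}$. It is a best response by \eqref{eq:dev}, so it is the bid that the rule selects. A profile is thus a GNE obeying the rule if and only if it aligns everyone, that is, if and only if it is $\hat b$.

3) Let $b$ be a GNE with outcome $(q,\lambda)$, and let $b^\circ$ be obtained by switching $i$ to its aligned bid. Then $\Gamma_i(b)\le\Gamma_i(b^\circ)$, so Lemma~\ref{lem:dev}, applied at $b^\circ$, gives $q(b^\circ)=q$. The other prosumers keep their bids and trades, and hence their prices. Therefore $\lambda(b^\circ)=\lambda-g_ie_i$, where $g_i=g_i(b)$.

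If $i$ is not pinned, choose $z$ with $q\pm z\in Q$ and $z_i\ne0$. Every vector in $N(q)$ is orthogonal to $z$. Applying this to $\lambda$ and $\lambda-g_ie_i$ gives $g_i=0$. So if nobody is pinned, everyone is aligned and $b=\hat b$.
\end{proof}

\section{Proof of Proposition \ref{prop:all}}
\begin{proof}
Fix $i$, and let $b^\circ$ again be obtained from $b$ by switching $i$ to its aligned bid. By Lemma~\ref{lem:dev}, $b_i$ is a best response if and only if $\Gamma_i(b)=\Gamma_i(b^\circ)$. By the same lemma and \eqref{eq:cost}, this holds if and only if $q(b^\circ)=q$ and $g_iq_i\le0$.

If $q(b^\circ)=q$, then $\lambda-g_ie_i=\lambda(b^\circ)\in N(q)$, as in Appendix~A. Conversely, let $\lambda-g_ie_i\in N(q)$. By \eqref{eq:clear}, the profile $b-ag_ie_i$ has outcome $(q,\lambda-g_ie_i)$. It aligns $i$, so it equals $b^\circ$, and $q(b^\circ)=q$.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}
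\begin{proof}
Each vector $z$ in Condition~\ref{cond} satisfies $q\pm z\in Q$ for all $q\in Q$. Under that condition nobody is ever pinned, and parts 1) and 3) of Proposition~\ref{prop:main} give the first statement.

Suppose now that the condition fails for $i$. Then $e_i$ is orthogonal to every vector that is orthogonal to the all-ones vector $\mathbf 1$ and to all vectors $(\pi_{jl})_{j\in\mathcal I}$. So $e_i$ is a linear combination of these vectors, and $q_i$ is bounded on $Q$. A bounded linear function on a nonempty polyhedron attains its maximum. Let $q^*\in Q$ maximize $q_i$, and note that $q_i^*\ge0$ because $0\in Q$. For all $\mu\in\mathbb R$ and $t\ge0$,
\[
\lambda^t:=\mu\mathbf 1+te_i\in N(q^*).
\]
Choose
\[
D_j=q_j^*+\frac{\lambda_j^1+\sigma q_j^*}{2\bar c_j},\qquad j\in\mathcal I,
\]
with $\mu$ large enough that all $D_j$ are positive. Then $r_j(q_j^*)=\lambda_j^1$ for every $j$.

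For $t\in[0,1]$, the profile $b^t=q^*+a\lambda^t$ has outcome $(q^*,\lambda^t)$. Its gaps are $g_i=t-1$ and $g_j=0$ for $j\ne i$. Since $g_iq_i^*\le0$ and $\lambda^t-g_ie_i=\lambda^1\in N(q^*)$, the test \eqref{eq:test} is met. The profiles $b^t$, $t\in[0,1]$, are therefore distinct GNEs.
\end{proof}

\end{document}
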